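# Robust Covariance Estimation for Every Sparsity Pattern Under Four Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, the minimax spectral-norm error for a covariance matrix with an arbitrary prescribed sparsity pattern. The data need only four directional moments, and part of the sample may be adversarial. The rate is the value of a semidefinite program over masks, in which sampling noise is weighted by a column norm, while outliers and confidence are weighted by the Schur multiplier norm. Hence patterns with the same degree $k$ can differ in robustness by a factor $\sqrt{k}$. Hubs and lattices do not amplify the effect of outliers. Expanders do, and they admit no estimator with sub-Gaussian deviations even on clean data. The same program bounds the error when the pattern is unknown. Under coordinatewise fourth moments alone, the rate on optimal expanders is $k^{3/4}/\sqrt n$ for $n\ge k^3$, up to a logarithm.**

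Keywords: Heavy tails, fourth moment, sparsity pattern, adversarial contamination, Schur multiplier.

## I. Introduction

Principal component analysis, discriminant analysis and portfolio selection all start from an estimated covariance matrix, and their accuracy depends on its error in the spectral norm. The classical theory of this error assumes Gaussian or sub-Gaussian samples. Financial and genomic data often have heavier tails and contain corrupted records.

For unstructured matrices, robustness costs little. Suppose that $n$ samples in $\mathbb R^d$ have bounded fourth moments in every direction, that a fraction $\epsilon$ is corrupted, and that confidence $1-\delta$ is required. Put
$$\eta=\epsilon+\frac{\log(1/\delta)}{n}.$$
Following [2], [3], the optimal error was shown in [4], [5] to be of order $\sqrt{d/n}+\sqrt\eta$. Thus the price of outliers and of confidence is additive and free of the dimension.

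When $d$ exceeds $n$, structure is needed. Gaussian rates are known for row-sparse matrices [6], [7] and for bandable matrices [8]. For an arbitrary known pattern with at most $k$ entries per row, masking the sample covariance gives error $\sqrt{k/n}$ up to logarithms [9], [10].

Robust methods for sparse matrices mostly work entry by entry [2], [11]. The manuscript [1], which is our starting point, studies an $\ell_1$-penalized Huber loss under coordinatewise fourth moments. It obtains Frobenius error $\sqrt{s\log d/n}$ for $s$ nonzero entries, and it observes that uniform row bounds describe imbalanced patterns poorly. In the spectral norm, combining the mask of [10] with the truncation of [12] gives $\sqrt{k\log(d/\delta)/n}$ on clean data. There the confidence term is multiplied by the degree.

Scatter estimators need no moments, but they assume elliptical symmetry [13], [14]. Matrix depth has an additive contamination term for banded matrices and for matrices supported on a small submatrix [13]. As [1] points out, guarantees of the latter kind do not cover general patterns. The recent general theory in [15] concerns Gaussian data and Frobenius loss.

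In this paper we ask how the pattern determines the price of robustness. For every pattern, we show that the minimax error is
$$\min_{\Lambda}\left\{\frac{\|\Lambda\|_{\rm c}}{\sqrt n}+\|\Lambda\|_{\rm m}\sqrt\eta\right\},$$
capped at one, within a factor of order $\sqrt{\log d}\,\log\log d$ (Theorem 7). Here $\Lambda$ equals one on the pattern and is *free elsewhere*, $\|\cdot\|_{\rm c}$ is the largest column norm, and $\|\cdot\|_{\rm m}$ is the Schur multiplier norm. The two heavy-tailed spectral bounds quoted above correspond to the all-ones mask and the indicator mask. To our knowledge, no matching bounds for general patterns were available in this setting. The theorem also covers approximate sparsity and higher moments. Theorem 8 treats unknown patterns, and Theorem 9 treats the coordinatewise assumption of [1].

The upper bound combines the variance computation of [10], the spectral truncation of [12], and fitting along directions as in [16]. The lower bound uses rare mixture components as in [17], and convex duality in the spirit of [18]. It splits a sparse perturbation into a part that the outliers can erase and a dense part that the sample cannot resolve. The dense part is a finite analogue of the ghost operators of coarse geometry [19].

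*Notations.* The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|M\|_{\rm c}=\max_l\|Me_l\|$. The product $\circ$, the absolute value $|M|$ and the order $\le$ are entrywise. The all-ones matrix is $J$, and $D_u=\operatorname{diag}(u)$. For symmetric $\Lambda$,
$$\|\Lambda\|_{\rm m}=\max_{B=B^\top,\ \|B\|\le1}\|\Lambda\circ B\|=\max_{\|u\|=1}\|\Lambda\circ uu^\top\|_* .$$
This norm dominates every entry of $\Lambda$. For symmetric $\Lambda,E$ and arbitrary $F,H$, the Cauchy–Schwarz inequality gives
$$\|\Lambda\circ E\|\le\|\Lambda\|_{\rm c}\|E\|_{\rm c},\qquad \tfrac12\|F^\top H+H^\top F\|_{\rm m}\le\|F\|_{\rm c}\|H\|_{\rm c}. \tag{1}$$
In particular $\|\Lambda\|_{\rm m}\le\|\Lambda\|_{\rm c}$. Constants in $\lesssim$ and $\asymp$ depend only on the moment order $p$.

## II. Problem Formulation

Let $T$ be a symmetric matrix with entries in $[0,\infty]$ and infinite diagonal. We assume that the true covariance satisfies $|\Sigma^*|\le T$. The pattern of a graph $G$ is the case where $T_{jl}=\infty$ on edges and $T_{jl}=0$ on the other off-diagonal pairs. Finite entries, such as $T_{jl}=|j-l|^{-2}$, describe approximate sparsity.

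An adversary inspects i.i.d. samples $x_1,\dots,x_n$ and replaces at most $\epsilon n$ of them, possibly at random. We observe the result $y_1,\dots,y_n$.

A *mask* is a symmetric matrix $\Lambda$ that equals one wherever $T$ is infinite. With the convention $0\cdot\infty=0$, define for $a,b>0$
$$\psi(a,b)=\min_{\Lambda}\Big\{\big\||J-\Lambda|\circ T\big\|+a\|\Lambda\|_{\rm c}+b\|\Lambda\|_{\rm m}\Big\}. \tag{2}$$
By the factorization theorem for Schur multipliers [20], this is a semidefinite program.

Let $\rho_\alpha$ be the Huber loss, so that $\rho'_\alpha$ clips its argument to $[-\alpha,\alpha]$. On a symmetric matrix, $\rho'_\alpha$ acts on the eigenvalues. Given a mask and a moment order $p$, set
$$\tau=\|\Lambda\|_{\rm c}\sqrt{\frac{n}{\log(2d)}},\qquad \alpha=\|\Lambda\|_{\rm m}\,\eta^{-2/p},$$
$$\widehat q(u)=\frac1n\sum_{i=1}^n\rho'_\alpha\Big(u^\top\rho'_\tau(\Lambda\circ y_iy_i^\top)\,u\Big).$$
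Our estimator is
$$\widehat\Sigma\in\arg\min_{0\preceq\Sigma\preceq I,\ |\Sigma|\le T}\ \max_{\|u\|=1}\big|u^\top\Sigma u-\widehat q(u)\big|. \tag{3}$$
It is positive semidefinite and respects the pattern. We will show that, with the best mask, it is nearly minimax among all estimators.

## III. Theoretical Results

**Assumption 1.** *For a fixed $p\ge4$, the samples are copies of a vector $x$ with $\mathbb Ex=0$ and $\mathbb E|u^\top x|^p\le1$ for all unit vectors $u$. Its covariance satisfies $|\Sigma^*|\le T$.*

**Remark 2.** The bound one is a choice of scale. For $p=4$, the moment condition follows after rescaling from bounded kurtosis and a bound on $\|\Sigma^*\|$. The distributions in the proof of Proposition 5 have bounded kurtosis and bounded condition number, so adding these requirements does not improve the rate.

Write $\beta=1-2/p$. Let $\mathcal R$ be the infimum of all $r$ for which some estimator has spectral error at most $r$ with probability at least $1-\delta$, for every distribution in Assumption 1 and every adversary. Unless stated otherwise, $d\ge16$, $\delta\le1/10$ and $\eta\le1$.

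**Lemma 3.** *Under Assumption 1, the matrix $Z=\Lambda\circ xx^\top$ satisfies*
$$\|\mathbb EZ^2\|\le\|\Lambda\|_{\rm c}^2,\qquad \max_{\|u\|=1}\|u^\top Zu\|_{L_{p/2}}\le\|\Lambda\|_{\rm m}.$$

*Proof:* Let $\Lambda_j$ be the $j$th column of $\Lambda$. For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|Zu\|^2=\sum_j\mathbb E\big[(e_j^\top x)^2((\Lambda_j\circ u)^\top x)^2\big]\le\sum_j\|\Lambda_j\circ u\|^2\le\|\Lambda\|_{\rm c}^2 .$$
Next, diagonalize $\Lambda\circ uu^\top=\sum_j\lambda_jv_jv_j^\top$. Then $u^\top Zu=\sum_j\lambda_j(v_j^\top x)^2$, whose $L_{p/2}$ norm is at most $\sum_j|\lambda_j|\le\|\Lambda\|_{\rm m}$. ■

**Proposition 4.** *Suppose that Assumption 1 holds. For every mask, every $d\ge1$ and every $\eta>0$, with probability at least $1-\delta$,*
$$\|\widehat\Sigma-\Sigma^*\|\lesssim\big\||J-\Lambda|\circ T\big\|+\|\Lambda\|_{\rm c}\sqrt{\frac{\log(2d)}n}+\|\Lambda\|_{\rm m}\Big(\eta^\beta+\sqrt{\frac{\log(1/\delta)}n}\Big).$$

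For the lower bound, call a pair of $d\times d$ matrices $(B,E)$ an *$(a,b)$-witness* if
$$\|B\|\le b,\qquad\|E\|_{\rm c}\le a,\qquad|B+E|\le T,$$
and both vanish outside a block $U\times V$, where either $U\cap V=\emptyset$ or $U=V=\{1\}$. Only the sum has to respect the pattern. Let $\omega(a,b)$ be the largest value of $\|B+E\|$ over all witnesses. The choice $U=V=\{1\}$ shows that $\omega(a,b)\ge a+b$.

**Proposition 5.** $\mathcal R\gtrsim\min\{1,\omega(n^{-1/2},\eta^\beta)\}$.

The next proposition is deterministic. It produces a large witness whenever every mask is expensive.

**Proposition 6.** *For all $T$, $a$ and $b$, we have $\psi(a,b)\lesssim\omega(a,b)\log\log d$.*

The three propositions are proved in the Appendix.

**Theorem 7.** *(Minimax rate for every pattern) Suppose that $p=4$, or that $p>4$ and $\delta\ge1/d$. Then, for every $T$,*
$$\min\left\{1,\frac{\psi(n^{-1/2},\eta^\beta)}{\log\log d}\right\}\ \lesssim\ \mathcal R\ \lesssim\ \min\left\{1,\psi\Big(\sqrt{\tfrac{\log d}{n}},\eta^\beta\Big)\right\}.$$
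*The upper bound is attained by (3). The two sides differ by a factor of at most $\sqrt{\log d}\,\log\log d$.*

*Proof:* Propositions 5 and 6 give the lower bound. For the upper bound, apply Proposition 4 to a minimizer of (2). If $p=4$, then $\sqrt{\log(1/\delta)/n}\le\eta^\beta$. If $\delta\ge1/d$, the same term is absorbed by the column-norm term, because $\|\Lambda\|_{\rm m}\le\|\Lambda\|_{\rm c}$. Finally, the error is at most one, since $\widehat\Sigma$ and $\Sigma^*$ both lie between $0$ and $I$. ■

For a graph $G$ and $p=4$, put $N=n\eta=\epsilon n+\log(1/\delta)$ and define the *amplification factor*
$$\mathcal A_G(N)=\min_\Lambda\big\{\|\Lambda\|_{\rm m}+\|\Lambda\|_{\rm c}/\sqrt N\big\}.$$
Below the cap, Theorem 7 places $\mathcal R/\sqrt\eta$ between $\mathcal A_G(N)/\log\log d$ and $\mathcal A_G(N/\log d)$, up to constants.

This decides which patterns admit the additive rate $\sqrt{k/n}+\sqrt\eta$, where $k$ is the maximum degree. Up to logarithms, they are exactly those that have a mask with $\|\Lambda\|_{\rm c}\lesssim\sqrt k$ and $\|\Lambda\|_{\rm m}\lesssim1$. For necessity, take $N=3k$ and $n$ large.

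The same factor controls the error when the pattern is unknown.

**Theorem 8.** *(Unknown pattern) Let $p=4$, and let $\mathcal C$ be any family of graphs of maximum degree at most $k$. Let $\ell\ge1$ be an integer with $(2k+1)^\ell\log d\le N$. There is one estimator such that, whenever Assumption 1 holds for some $G\in\mathcal C$, with probability at least $1-\delta$,*
$$\|\widehat\Sigma-\Sigma^*\|\lesssim\sqrt\eta\,\max_{G'\in\mathcal C}\mathcal A_{G\cup G'}(4^\ell).$$

*Proof:* Put $m=\min\{d,(2k+1)^\ell\}$. On each set of $m$ coordinates, apply Proposition 4 with $T\equiv\infty$, $\Lambda=J$ and failure probability $\delta d^{-m}$. Since $m\log d\le n\eta$, with probability at least $1-\delta$ all these principal submatrices are estimated within $C\sqrt\eta$.

Choose a symmetric $\widehat\Sigma$, with pattern in some $G'\in\mathcal C$, that agrees with all the estimates within this tolerance. On the event above, $\Sigma^*$ is one such matrix. Then every principal submatrix of $\Delta=\widehat\Sigma-\Sigma^*$ of size at most $m$ has norm at most $b=2C\sqrt\eta$.

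The vectors $e_j,\Delta e_j,\dots,\Delta^\ell e_j$ are supported on a ball of radius $\ell$ in $G\cup G'$. This ball has at most $m$ vertices, so $\|\Delta^\ell e_j\|\le b^\ell$. Split $\Delta=B+E$ spectrally, with $E$ carrying the eigenvalues of modulus greater than $2b$. Then
$$\|B\|\le2b,\qquad\|Ee_j\|\le(2b)^{1-\ell}\|\Delta^\ell e_j\|\le2^{1-\ell}b .$$
Every mask of $G\cup G'$ satisfies $\Delta=\Lambda\circ B+\Lambda\circ E$. By (1), $\|\Delta\|\le2b(\|\Lambda\|_{\rm m}+2^{-\ell}\|\Lambda\|_{\rm c})$. ■

The lower bound of Theorem 7 still applies to each $G\in\mathcal C$. Also, the mask $\Lambda+\Lambda'-\Lambda\circ\Lambda'$ shows that $\mathcal A_{G\cup G'}\le3\mathcal A_G\mathcal A_{G'}$. So bounded amplification persists when the support is unknown, provided that $N$ is replaced by the smaller quantity $4^\ell$.

Masks with free entries also help under the weaker assumption of [1]. There, an entrywise error of $\sqrt{\log d/n}$ yields only $k\sqrt{\log d/n}$ in the spectral norm, even with known support.

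**Theorem 9.** *(Coordinatewise moments) Let $G$ be $k$-regular with adjacency matrix $A$, where $1\le k\le d/2-1$, and put $\lambda=\|A-kJ/d\|$. Define $\mathcal R_0$ like $\mathcal R$, with $\epsilon=0$ and with the moment condition weakened to $\max_j\mathbb E(e_j^\top x)^4\le1$. Then*
$$\mathcal R_0\lesssim\sqrt{\frac{k\lambda\log(d/\delta)}n},\qquad\text{and}\qquad\mathcal R_0\gtrsim\frac{k^{3/4}}{\sqrt n}\ \text{ if } n\ge k^3 .$$
*The upper bound is attained in polynomial time.*

The proof is in the Appendix. When $\lambda\lesssim\sqrt k$, the two bounds agree up to $\sqrt{\log(d/\delta)}$.

## IV. Examples

We now evaluate the rate in closed form, taking $p=4$. Let $A$ be the adjacency matrix of a graph with at least one edge, and let $\lambda_1,\dots,\lambda_d$ be its eigenvalues. Define $\mu(N)>0$ as the unique solution of
$$N\sum_{j=1}^d\big(|\lambda_j|/\mu-1\big)_+^2=d. \tag{4}$$

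**Corollary 10.** *If $G$ has average degree $k$, then $\mathcal R\gtrsim\min\{1,k\sqrt\eta/\mu(N)\}$. If $G$ is also vertex- and edge-transitive, then $\mathcal R\lesssim k\sqrt\eta/\mu(N/\log d)$.*

The proof is in the Appendix.

*Imbalanced rows.* Let $k$ be the maximum degree, and suppose that the edges can be oriented with out-degrees at most $q$. Then $A=F+F^\top$ with $\|F\|_{\rm c}\le\sqrt q$. The mask $A+I$ and (1) give
$$\mathcal R\lesssim\sqrt{k\log d/n}+\sqrt{q\eta}. \tag{5}$$
Forests have $q=1$ and planar graphs have $q\le3$. Their hubs, however large, do not amplify outliers.

*Bands and lattices.* Suppose that $G$ is $k$-regular and that its balls of radius two have at most $Dk$ vertices. Let $F=A+I$, and let $H$ be the indicator of distance at most two. Then $\Lambda=(FH+HF)/(2k+2)$ is a mask. Its entries lie in $[0,1]$, its column sums are at most $Dk$, and $\|\Lambda\|_{\rm m}\le\sqrt D$ by (1). Hence
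$$\mathcal R\lesssim\sqrt{Dk\log d/n}+\sqrt{D\eta}.$$
For periodic bands and lattices of fixed dimension, $D$ is bounded whatever the range of dependence.

*Expanders.* Suppose that $G$ is $k$-regular and $\|A-kJ/d\|\le3\sqrt k$. For fixed $k\ge3$, almost all large $k$-regular graphs have this property [21]. By (4), $\mu(N)\le\max\{3\sqrt k,k\sqrt{N/d}\}$, so
$$\mathcal R\gtrsim\min\{1,\sqrt{k\eta},\sqrt{d/n}\}.$$
Together with (5) for $q=k$, this gives
$$\mathcal R\asymp\min\{1,\sqrt{k\eta}\}\qquad\text{when }\log d\le N\le d/k .$$
Even with $\epsilon=0$, no estimator has an additive deviation term $\sqrt{\log(1/\delta)/n}$. If $n\le d$, a fraction $1/k$ of outliers forces constant error. Yet two distributions in Assumption 1 at total variation distance $\epsilon$ have covariances within $2\sqrt\epsilon$. The rule "clean rate plus modulus of continuity", found in [13] for Gaussian data under Huber contamination, therefore does not extend to this model.

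*Hypercube.* Here $d=2^k$, and the eigenvalues are distributed as a sum of $k$ random signs. Two-sided binomial tail bounds give $\mu(N)\asymp\sqrt{k\log N}$ for $2\le N\le d$. Corollary 10 yields
$$\mathcal R\asymp\min\Big\{1,\sqrt{\frac{k\eta}{\log N}}\Big\}\qquad\text{when }k^2\le N\le d.$$

## V. Conclusion

Under four directional moments, one semidefinite program gives the minimax spectral error for every prescribed pattern, contamination level and confidence level, up to a factor $\sqrt{\log d}\log\log d$. We have not removed this factor, and we do not claim that (3) can be computed in polynomial time. For unknown patterns, our upper and lower bounds do not match in general. Under coordinatewise moments, a formula for every pattern remains open.

## Appendix

We use two standard inequalities.

*Matrix Bernstein inequality* [22]. Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\|\sum_iX_i\|\lesssim\sqrt{vL}+RL$. This holds in expectation with $L=\log(2d)$, and with probability at least $1-\delta$ with $L=\log(2d/\delta)$.

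*Talagrand's inequality* [23, Ch. 12]. For a separable class of functions with $|f|\le\alpha$ and $\mathbb Ef^2\le\sigma^2$, let $S=\sup_f|n^{-1}\sum_if(x_i)-\mathbb Ef|$. With probability at least $1-e^{-t}$, we have $S\lesssim\mathbb ES+\sigma\sqrt{t/n}+\alpha t/n$.

The first lemma is a form of Assouad's lemma.

**Lemma 11.** *For $s\in\{\pm1\}^V$, let $\mathbb Q_s$ be a law of the sample and let $\Sigma_s$ be a matrix. Suppose that changing one sign changes $\mathbb Q_s$ by at most $1/10$ in total variation. Suppose also that a unit vector $v$ satisfies $(\Sigma_sv)_l=c_l+s_lg_l$ for all $l\in V$, where $c$ and $g\ne0$ do not depend on $s$. Then for every estimator there is an $s$ with*
$$\mathbb Q_s\big(\|\widehat\Sigma-\Sigma_s\|\ge\|g\|/4\big)>1/3 .$$

*Proof:* Choose the sign $\widehat s_l$ for which $c_l+\widehat s_lg_l$ is closest to $(\widehat\Sigma v)_l$. Put
$$W=\|g\|^{-2}\sum_lg_l^2\,1\{\widehat s_l\ne s_l\}\in[0,1].$$
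Then $\|\widehat\Sigma-\Sigma_s\|^2\ge W\|g\|^2$. For uniform $s$, each sign is wrong with probability at least $0.45$. Hence $\Pr(W\ge1/16)\ge0.45-1/16>1/3$. ■

The second lemma extracts a witness from a weighted certificate. It uses the dyadic splitting of a triangle from [24], applied to the logarithms of the weights.

**Lemma 12.** *Let $u$ have positive entries, with $\|u\|\le2$ and $\max_ju_j/\min_ju_j<2^{2^m}$ for an integer $m\ge0$. Let $B,E$ be symmetric, and suppose that $\Delta=B+E$ satisfies*
$$|\Delta|\le T,\qquad\|B\|\le b,\qquad\sum_{j,l}\min(u_j,u_l)^2E_{jl}^2\le a^2. \tag{6}$$
*Then $u^\top\Delta u\le(12m+28)\,\omega(a,b)$.*

*Proof:* Write $\omega=\omega(a,b)$. Call a set $S$ of index pairs *admissible* if

- it is a union of rectangles $U_r\times V_r$, where all the sets $U_r$ and $V_r$ are pairwise disjoint;
- $u_l\le2u_j$ for every $(j,l)\in S$.

Let $M_S$ denote $M$ with the entries outside $S$ set to zero. For admissible $S$, the matrix $B_S$ is a direct sum of submatrices of $B$, so $\|B_S\|\le b$. By (6),
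$$\sum_lu_l^2\|E_Se_l\|^2\le4a^2 .$$
Put $\theta_l=\min\{1,a/\|E_Se_l\|\}$. Then $(B_SD_\theta,E_SD_\theta)$ is a witness. The vector $v=D_\theta^{-1}u$ has $\|v\|^2\le\|u\|^2+4\le8$. Therefore
$$u^\top\Delta_Su=u^\top(\Delta_SD_\theta)v\le6\omega. \tag{7}$$

Give index $j$ the level $h_j=\lfloor\log_2(\max_lu_l/u_j)\rfloor$, and write it with $m$ binary digits. We split $u^\top\Delta u$ into three parts.

*Different levels.* For each digit position, take the pairs $(j,l)$ whose levels agree in all higher positions and have digits $0$ and $1$, respectively, in this position. This set is admissible. These $m$ sets and their transposes partition the pairs of different levels. By (7), they contribute at most $12m\omega$.

*Equal levels, off the diagonal.* Let $U$ be a uniformly random set of indices. The set of pairs with $h_j=h_l$, $j\in U$ and $l\notin U$ is admissible. It contains each off-diagonal pair of equal level with probability $1/4$. Averaging (7) bounds this contribution by $24\omega$.

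*The diagonal.* By (6) and the Cauchy–Schwarz inequality,
$$\sum_ju_j^2(B_{jj}+E_{jj})\le4b+2a\le4\omega .$$
Adding the three bounds proves the lemma. ■

### A. Proof of Proposition 4

Write $r=\|\Lambda\|_{\rm c}$, $\gamma=\|\Lambda\|_{\rm m}$, $t=\log(1/\delta)$ and $\kappa=r\sqrt{\log(2d)/n}$. Let $\widetilde Z=\rho'_\tau(Z)$ and $f_u(x)=\rho'_\alpha(u^\top\widetilde Zu)$.

Since $|z-\rho'_\tau(z)|\le z^2/\tau$, Lemma 3 gives, for every unit vector $u$,
$$\mathbb E|u^\top(Z-\widetilde Z)u|\le r^2/\tau=\kappa .$$
Thus $|f_u-\rho'_\alpha(u^\top Zu)|$ has mean at most $\kappa$, and it is bounded by $2\alpha$. Also $|z-\rho'_\alpha(z)|\le|z|^{p/2}\alpha^{1-p/2}$. Using Lemma 3 again,
$$|\mathbb Ef_u-u^\top(\Lambda\circ\Sigma^*)u|\le\kappa+\gamma\eta^\beta,\qquad\mathbb Ef_u^2\le2\gamma^2+4\alpha\kappa. \tag{8}$$

Let $S=\max_{\|u\|=1}|n^{-1}\sum_if_u(x_i)-\mathbb Ef_u|$, and let $\varepsilon_i$ be independent random signs. We have $\|\widetilde Z\|\le\tau$ and $\mathbb E\widetilde Z^2\preceq r^2I$. Symmetrization, contraction [23, Ch. 11] and the matrix Bernstein inequality give
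$$\mathbb ES\le\frac4n\,\mathbb E\Big\|\sum_i\varepsilon_i\widetilde Z_i\Big\|\lesssim\kappa .$$
Now apply Talagrand's inequality, using (8) and $2\sqrt{\alpha\kappa t/n}\le\kappa+\alpha t/n$. With probability at least $1-\delta$,
$$S\lesssim\kappa+\gamma\sqrt{t/n}+\alpha t/n .$$

The adversary changes each average by at most $2\alpha\epsilon$, and $\alpha(\epsilon+t/n)=\gamma\eta^\beta$. Moreover $\|\Sigma^*-\Lambda\circ\Sigma^*\|\le\||J-\Lambda|\circ T\|$. Hence $\max_{\|u\|=1}|\widehat q(u)-u^\top\Sigma^*u|$ obeys the stated bound. Since $\Sigma^*$ is feasible in (3), the error $\|\widehat\Sigma-\Sigma^*\|$ is at most twice this maximum. ■

### B. Proof of Proposition 5

Let $\omega=\omega(n^{-1/2},\eta^\beta)$. Multiply an optimal witness by $c_0\min\{1,1/\omega\}$, where $c_0$ is a small absolute constant. With $\Delta=B+E$, we then have
$$\|B\|\le c_0\eta^\beta,\qquad\|E\|_{\rm c}\le\frac{c_0}{\sqrt n},\qquad\|\Delta\|=c_0\min\{1,\omega\},\qquad\|E\|\le2c_0 .$$

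*The distributions.* For signs $s\in\{\pm1\}^V$ and a matrix $M$ supported on $U\times V$, write $M^s=MD_s+D_sM^\top$. Put $\zeta=\eta/32$ and
$$Q_s=\mathcal N\Big(0,I+\frac{E^s}{1-\zeta}\Big),\qquad R_s=\mathcal N\Big(0,\zeta^{-2/p}I+\frac{B^s}{\zeta}\Big),\qquad P_s=(1-\zeta)Q_s+\zeta R_s .$$
For $c_0\le1/128$, the two covariance matrices have eigenvalues in $[\frac12,\frac32]$ and $\zeta^{-2/p}[\frac12,\frac32]$, respectively. So the directional $p$th moments of $P_s$ are bounded by a constant depending on $p$. The covariance of $P_s$ is
$$\Sigma_s=(1-\zeta+\zeta^\beta)I+\Delta^s,$$
and $|\Sigma_s|\le T$. Multiplying the samples by a constant smaller than one makes Assumption 1 hold. We suppress this constant.

*Estimation from $Q_s$.* Changing one sign changes $E^s$ by at most $4c_0/\sqrt n$ in Frobenius norm. The Kullback–Leibler divergence between the corresponding laws $Q_s^{\otimes n}$ is therefore $O(c_0^2)$. By Pinsker's inequality, their total variation distance is at most $1/10$ for small $c_0$.

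Choose a unit vector $v$ supported on $U$ with $\|\Delta^\top v\|=\|\Delta\|$. Lemma 11 applies with $g=\Delta^\top v$, or with $g=2\Delta^\top v$ when $U=V=\{1\}$. So, for any estimator, there is an $s$ for which the event
$$\mathcal E=\{\|\widehat\Sigma-\Sigma_s\|\ge\|\Delta\|/4\}$$
has probability greater than $1/3$ under $Q_s^{\otimes n}$.

*Passing to $P_s$.* Let the clean sample come from $P_s$. There are two cases.

If $\epsilon\ge\eta/2$, the adversary draws the component labels from their conditional law given the sample. It replaces the points labelled $R_s$ by fresh draws from $Q_s$, provided that there are at most $\epsilon n$ of them. By Markov's inequality this proviso fails with probability at most $1/16$. Hence $\Pr(\mathcal E)>1/3-1/16>\delta$.

Otherwise $\log(1/\delta)\ge n\eta/2$, and the adversary does nothing. Since $P_s^{\otimes n}\ge(1-\zeta)^nQ_s^{\otimes n}$,
$$\Pr(\mathcal E)>\tfrac13e^{-2n\zeta}\ge\tfrac13\delta^{1/8}>\delta .$$
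In both cases $\mathcal R\gtrsim\|\Delta\|$. ■

### C. Proof of Proposition 6

Work in the space of symmetric matrices. Let $w,w',w''$ range over probability vectors, and define
$$\begin{aligned}
\mathcal K_0&=\{Y:\ |Y_{jl}|\le T_{jl}\sqrt{w_jw_l}\text{ whenever }T_{jl}<\infty,\text{ for some }w\},\\
\mathcal K_1&=\{Y:\ -D_{w'}\preceq Y\preceq D_{w'}\text{ for some }w'\},\\
\mathcal K_2&=\{(M+M^\top)/2:\ \|Me_l\|\le w''_l\text{ for all }l,\text{ for some }w''\}.
\end{aligned}$$
These sets are closed and convex. For $\mathcal K_0$, convexity follows from the concavity of the geometric mean.

The support function of $\mathcal K_0$ at $H$ is $\||H|\circ T\|$, by the Perron–Frobenius theorem. It is infinite unless $H$ vanishes wherever $T$ is infinite. The set $\mathcal K_1$ consists of the matrices $D_uBD_u$ with $\|u\|=1$ and $\|B\|\le1$, so its support function is $\|H\|_{\rm m}$. The support function of $\mathcal K_2$ is $\|H\|_{\rm c}$.

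The last two functions are finite and continuous, so Fenchel duality applies to (2):
$$\psi(a,b)=\max\{\langle Y,J\rangle:\ Y\in\mathcal K_0\cap(b\mathcal K_1+a\mathcal K_2)\}.$$
Take a maximizer $Y=bY'+aY''$, with associated $w,w',w''$ and $M$. Put
$$u_j=(w_j+w'_j+w''_j+1/d)^{1/2},\qquad B=bD_u^{-1}Y'D_u^{-1},\qquad E=aD_u^{-1}Y''D_u^{-1}.$$
Then $\|u\|=2$, $|B+E|\le T$, $\|B\|\le b$ and $u^\top(B+E)u=\psi(a,b)$. Furthermore,
$$\sum_{j,l}\min(u_j,u_l)^2E_{jl}^2=a^2\sum_{j,l}\frac{(Y''_{jl})^2}{\max(u_j,u_l)^2}\le a^2\sum_{j,l}\frac{M_{jl}^2}{u_l^2}\le a^2\sum_l\frac{(w''_l)^2}{u_l^2}\le a^2 .$$
So (6) holds. Since $\max_ju_j/\min_ju_j\le2\sqrt d$, Lemma 12 applies with $m\lesssim\log\log d$. ■

### D. Proof of Theorem 9

*Upper bound.* Put $c=(k+1)/(d-k-1)\le1$ and
$$\Lambda=(1+c)(A+I)-cJ .$$
This is a mask with zero row sums. A graph with an edge has $\lambda\ge1$, so $\|\Lambda\|\le2(\lambda+1)\le4\lambda$. Also $\||\Lambda|\|=2(k+1)\le4k$.

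Let $\Lambda$ act on random vectors $z$ with the norm $(\sum_j\|z_j\|_{L_q}^2)^{1/2}$. Its operator norm is $\|\Lambda\|$ for $q=2$, and at most $\||\Lambda|\|$ for $q=\infty$. The Riesz–Thorin theorem for mixed norms [25] bounds the norm for $q=4$ by the geometric mean of these two, hence by $4\sqrt{k\lambda}$. So $Z=\Lambda\circ xx^\top$ has mean $\Sigma^*$ and satisfies, for unit $u$,
$$\mathbb E\|Zu\|^2\le\sum_j\big\|e_j^\top\Lambda(u\circ x)\big\|_{L_4}^2\le16k\lambda=:v .$$

As in [12], use the estimator $n^{-1}\sum_i\rho'_\tau(Z_i)$, now with $\tau=\sqrt{vn/\log(2d/\delta)}$. Its bias is at most $v/\tau$. By the matrix Bernstein inequality, its deviation is at most a constant times $\sqrt{v\log(2d/\delta)/n}$ with probability at least $1-\delta$.

*Lower bound.* Partition the vertices into $U$ and $V$ so that at least $dk/4$ edges cross. The $U\times V$ block $M$ of $A$ satisfies $k/2\le\|M\|\le k$.

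Put $\pi=1/(10n)$. For $l\in V$, let $\xi_l$ be independent variables equal to $\pm\pi^{-1/4}$ with probability $\pi/2$ each, and zero otherwise. Independently, draw
$$z\sim\mathcal N\big(0,I-\sqrt{\pi/k}\,MM^\top\big).$$
This covariance is positive semidefinite because $n\ge k^3$. For $s\in\{\pm1\}^V$, define the two blocks of $x$ by
$$x_U=k^{-1/4}M\xi+z,\qquad x_V=D_s\xi .$$

The diagonal blocks of the covariance are $I$ and $\sqrt\pi I$. The cross block is $\sqrt\pi\,k^{-1/4}MD_s$, so the pattern is respected. The coordinates in $V$ have fourth moment one. Those in $U$ have variance one and fourth cumulant at most one, hence fourth moment at most four. Thus $x/\sqrt2$ belongs to the model.

Changing $s_l$ changes the sample only if one of the $n$ copies of $\xi_l$ is nonzero. This has probability at most $1/10$. Lemma 11, with $v$ a top left singular vector of $M$, gives
$$\mathcal R_0\gtrsim\sqrt\pi\,k^{-1/4}\|M\|\gtrsim k^{3/4}/\sqrt n .\qquad ■$$

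### E. Proof of Corollary 10

Let $\mu=\mu(N)$. Obtain $A_\mu$ from $A$ by replacing each eigenvalue $\lambda_j$ with $\operatorname{sgn}(\lambda_j)(|\lambda_j|-\mu)_+$. Put $\sigma^2=\|A_\mu\|_F^2/d$ and $\nu=\|A_\mu\|_*/d$. By (4), $\sigma=\mu/\sqrt N$.

For the lower bound, take
$$u=d^{-1/2}\mathbf 1,\qquad B=\frac{\sqrt\eta}{\mu}(A-A_\mu),\qquad E=\frac{\sqrt\eta}{\mu}A_\mu .$$
These satisfy (6) with $a=n^{-1/2}$ and $b=\sqrt\eta$, and $u^\top(B+E)u=k\sqrt\eta/\mu$. Apply Lemma 12 with $m=0$, and then Proposition 5.

For the upper bound, note that every function of $A$ is invariant under the automorphisms of $G$. Vertex transitivity gives $\|A_\mu\|_{\rm c}=\sigma$. It also gives $\|A_\mu\|_{\rm m}\le\nu$, by (1) with $F=(A_\mu^2)^{1/4}$ and $H=\operatorname{sgn}(A)F$, where the sign is taken spectrally. By edge transitivity, $A_\mu$ takes on every edge the value
$$c=\frac{\langle A_\mu,A\rangle}{dk}=\frac{\sigma^2+\mu\nu}{k}.$$
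So $\Lambda_0=A_\mu/c$ equals one on the edges, and
$$\|\Lambda_0\|_{\rm m}+\frac{\|\Lambda_0\|_{\rm c}}{\sqrt N}\le\frac{\nu+\sigma^2/\mu}{c}=\frac k\mu .$$
Both norms dominate every entry of $\Lambda_0$. Hence resetting its constant diagonal to one at most triples them. This shows that $\mathcal A_G(N)\le3k/\mu(N)$ for every $N>0$. Now apply Theorem 7. ■
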